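\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\inn}{in}

\title{Sampling spanning trees in almost-linear work\\ and near-logarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
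\maketitle

\begin{abstract}
We give a parallel sampler for random spanning trees of a graph with $m$ edges that has depth $O(\log m)$ and work $O(m^{1+\delta})$, for any fixed $\delta>0$. It allows polynomially bounded edge weights and has inverse polynomial error in total variation distance. With depth $O(\log m\log\log m)$, the work drops to $m^{1+o(1)}$. Earlier samplers of polylogarithmic depth rely on dense linear algebra, and earlier almost-linear time samplers are sequential. The main ingredient is an exact procedure that turns a random spanning tree of a random walk power of a graph into a random spanning tree of the graph itself.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph with $m$ edges and weights $w\in\mathbb{R}_{>0}^E$. We want to sample a spanning tree of $G$, that is, a basis of its graphic matroid, from the distribution
\begin{align}\label{eq:mu}
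  \mu_G(T)\propto w(T):=\prod_{e\in T}w_e .
\end{align}
The classical algorithms of Broder \cite{Bro89}, Aldous \cite{Ald90} and Wilson \cite{Wil96} read the tree off a random walk. A series of improvements \cite{KM09,MST15,DKPRS17} led to Schild's $m^{1+o(1)}$ time algorithm for polynomially bounded weights \cite{Sch18}. Anari, Liu, Oveis Gharan, Vinzant, and Vuong \cite{ALOVV21} then obtained $\widetilde O(m)$ time by running the down-up walk on the dual matroid with link-cut trees. Chen, Guo, Zhang, and Zou \cite{CGZZ24} combined the down-up walk with rejection sampling to get near-linear time samplers for matroid independent sets with bounded weights, and in particular for connected spanning subgraphs.

These fast samplers are sequential. The Markov chains, for example, make $\Theta(m\log m)$ transitions, each of which queries a data structure that the previous one has just changed.

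Fast parallel samplers are also known. Building on work of Teng \cite{Ten95}, Anari, Hu, Saberi, and Schild \cite{AHSS21} showed that $\mu_G$ can be sampled in polylogarithmic depth and polynomial work. Another such algorithm follows from the parallel reduction from sampling to counting in \cite{AHLVXY23}. Both use dense matrix computations, so on sparse graphs their work is at least quadratic. To our knowledge, no sampler with polylogarithmic depth and almost-linear work was known, even for unweighted graphs. For the related problem of sampling matchings, Miao and Yin \cite{MY26} recently combined near-linear work with sublinear depth.

We show that for spanning trees one can have almost-linear work and near-logarithmic depth together. Our model is the randomized CREW PRAM with unit cost real arithmetic, and errors are measured in total variation (TV) distance. Logarithms are to base $2$.

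\begin{theorem}\label{thm:main}
  Let $G$ be a connected graph with $m$ edges and positive weights, and let $\eps\in(0,1)$. Put $N:=\max\{m,\ w_{\max}/w_{\min},\ 1/\eps,\ 16\}$. There is an algorithm that, given $G$, $\eps$ and an integer $2\le t\le\log\log N$, outputs a sample within TV distance $\eps$ of $\mu_G$. In every execution it has
  \[
    \text{depth } t^{O(t)}\log N\qquad\text{and}\qquad\text{work } m\cdot N^{O(1/t)} .
  \]
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:algo}. Two choices of $t$ are of particular interest.

\begin{corollary}\label{cor:main}
  Fix constants $c,\delta>0$. If $w_{\max}/w_{\min}\le m^c$, then $\mu_G$ can be sampled within TV distance $m^{-c}$
  \begin{enumerate}
    \item in depth $O(\log m)$ and work $O(m^{1+\delta})$;
    \item in depth $O(\log m\log\log m)$ and work $m^{1+o(1)}$.
  \end{enumerate}
\end{corollary}

\begin{proof}
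  Here $N=m^{O(1)}$. For the first claim, take $t$ to be a large constant. For the second, take $t=\lfloor\sqrt{\log\log\log m}\rfloor$ when $m$ is large. Then $t\to\infty$ and $t^{O(t)}=O(\log\log m)$.
\end{proof}

\begin{remark}
  Logarithmic depth is necessary in this model when the tree is output as a list of edges. Join two vertices by $m$ parallel edges, each of weight $1$ or $m^2$. With high probability, one sample reveals whether there is a heavy edge. This computes the OR of $m$ bits, which requires depth $\Omega(\log m)$ on a randomized CREW PRAM \cite{DKR94}.
\end{remark}

The key step is a way to use graph powering for sampling. Run a random walk on $G$ that stops with a small probability at each step, and regard each possible trajectory as an edge between its two ends. The resulting \emph{excursion graph} $G^*$ has a much larger spectral gap than $G$. We show that a random spanning tree of $G^*$ can be \emph{lifted} to an exactly distributed random spanning tree of $G$ (Lemma~\ref{lem:lift}). One sorts the trajectories in the tree by the sizes of the subtrees below them, and keeps the last edge by which each vertex is left. This takes logarithmic depth.

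The graph $G^*$ is too large to write down, so we sample its spanning trees by an up-down walk that adds many random edges at once. For fixed $t$, this walk mixes in a constant number of steps (Lemma~\ref{lem:mix}). As in \cite{CGZZ24}, we treat each transition as a sampling problem of its own. In our case it asks for a random spanning tree of a sparse graph that expands better than $G$, and we solve it recursively. Once the graph is an expander, the same construction is used to reduce the number of vertices. The recursion has $O(t)$ levels, and it never solves a linear system or computes a determinant.

Several of our ingredients are known. Alternating between powering and sparsification is the strategy of Rozenman and Vadhan \cite{RV05} for connectivity, and of Peng and Spielman \cite{PS14} for Laplacian systems. The up-down walk with large steps is the domain sparsification chain of Anari and Derezi\'nski \cite{AD20} and of Anari, Liu, and Vuong \cite{ALV22}. We need a sharper bound than the polylogarithmic one stated in \cite{ALV22}, and obtain it by coupling. Proposing a trajectory by walking from both ends of an edge follows \cite{DGGP19}, and our way of generating many walks in parallel is adapted from \cite{ASW19,LMOS20}. The lifting is, as far as we know, new. Its proof uses the last exit argument behind the BEST theorem \cite{AB51} and rotor-routing \cite{HLMPPW08}, with a leaves-first schedule like that of the Pr\"ufer code.

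Spanning trees are also the limit of the network reliability distribution as the failure probabilities tend to $1$. For $p\in(0,1)^E$, this distribution is defined on the sets $H\subseteq E$ for which $(V,H)$ is connected, by
\[
  \mu^{\mathrm{NR}}_{G,p}(H)\propto\wt(H):=\prod_{e\in H}(1-p_e)\prod_{e\notin H}p_e .
\]
The sampler of \cite{CGZZ24} takes $\widetilde O(m/(1-p_{\max}))$ time, and so it is slowest near this limit. Corollary~\ref{cor:main} extends to a small window around the limit.

\begin{corollary}\label{cor:nr}
  Fix constants $c,\delta>0$. Suppose that $\prod_{e}p_e\ge m^{-\delta}$ and that $1-p_e\ge m^{-c}$ for all $e$. Then $\mu^{\mathrm{NR}}_{G,p}$ can be sampled within TV distance $m^{-c}$ in depth $O(\log m)$ and work $O(m^{1+3\delta})$.
\end{corollary}

The proof is in Section~\ref{sec:nr}. We do not obtain such a sampler for constant failure probabilities. It also remains open whether spanning trees can be sampled in polylogarithmic depth with $\widetilde O(m)$ work.

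\section{Preliminaries}

\subsection{Parallel computation}

In one step, a processor may access memory, perform an arithmetic operation or a comparison, or draw a uniform real in $[0,1]$ or a uniform integer from a given range. The \emph{depth} is the number of parallel steps, and the \emph{work} is the total number of operations. Our algorithm may abort, and this counts towards its error.

On inputs of size $s$, the following tasks take depth $O(\log s)$ and work $O(s\log s)$: sorting \cite{Col88}, computing prefix sums, ranking lists by pointer jumping, and rooting a tree and computing the sizes of all its subtrees \cite{TV85}. See also \cite{JaJ92}.

\subsection{Laplacians and effective resistances}

Graphs may have parallel edges but have no loops. The \emph{degree} of a vertex is the number of incident edges, and its \emph{weighted degree} is their total weight. We allow countably many parallel edges of finite total weight, in which case \eqref{eq:mu} still defines a distribution.

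The Laplacian $L_G$ is the symmetric matrix with $x^\top L_Gx=\sum_{e=uv}w_e(x_u-x_v)^2$. Its second smallest eigenvalue is denoted by $\gap(G)$. The effective resistance between $u$ and $v$ is $R_G(u,v):=(\one_u-\one_v)^\top L_G^{+}(\one_u-\one_v)$, and $R_G(e)$ is the effective resistance between the ends of $e$. The following facts are standard; see for example \cite{LP16} for the first two.

\begin{fact}\label{fact:res}
  Let $G$ be a connected graph on $n\ge2$ vertices.
  \begin{enumerate}
    \item $\Pr_{T\sim\mu_G}[e\in T]=w_eR_G(e)$.
    \item $R_G(u,v)$ is at most the sum of $1/w_e$ along any walk from $u$ to $v$.
    \item $R_G(u,v)\le 2/\gap(G)$. If $G$ has finitely many edges, then $\gap(G)\ge w_{\min}/n^2$.
    \item If $H$ is a graph on the same vertices and $L_H\succeq L_G/2$, then $R_H(u,v)\le 2R_G(u,v)$.
  \end{enumerate}
\end{fact}

For $U\subseteq V$ with $|U|\ge2$, the \emph{Schur complement} $S$ of $L_G$ onto $U$ satisfies
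\[
  x^\top Sx=\min\{y^\top L_Gy \mid y|_U=x\}.
\]
It is the Laplacian of a graph on $U$ with the same effective resistances as $G$. Its second smallest eigenvalue is at least $\gap(G)$. Indeed, if $x\perp\one$ and $y|_U=x$, then $y^\top L_Gy\ge\gap(G)\min_c\|y-c\one\|^2\ge\gap(G)\|x\|^2$.

\subsection{Monotonicity of random spanning trees}

The next statement follows from the negative association theorem of Feder and Mihail together with Strassen's theorem.

\begin{proposition}[{\cite{FM92}; see \cite[Sections 4.2 and 10.2]{LP16}}]\label{prop:fm}
  Let $H_0$ be a finite weighted graph, and let $H_1$ be a connected spanning subgraph with the same weights. There is a coupling of $T_0\sim\mu_{H_0}$ and $T_1\sim\mu_{H_1}$ such that $T_0\cap E(H_1)\subseteq T_1$.
\end{proposition}

\subsection{Concentration}

We use the Chernoff bound and its matrix version \cite[Theorem 1.1]{Tro12}.

\begin{proposition}\label{prop:chernoff}
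  Let $X_1,\dots,X_k$ be independent.
  \begin{enumerate}
    \item If $X_i\in[0,1]$ and $\sum_i\E X_i\le M$, then $\Pr[\sum_iX_i\ge(1+\theta)M]\le e^{-\theta^2M/3}$ for $0<\theta\le1$.
    \item If the $X_i$ are symmetric $d\times d$ matrices with $0\preceq X_i\preceq\beta I$ and $\sum_i\E X_i=I$, then $\Pr[\sum_iX_i\not\succeq I/2]\le d\,e^{-1/(8\beta)}$.
  \end{enumerate}
\end{proposition}

\section{Our algorithm}\label{sec:algo}

This section contains the proof of Theorem~\ref{thm:main}. Section~\ref{sec:lift} defines the excursion graph and shows how to lift its spanning trees. Section~\ref{sec:mix} analyses the up-down walk on these trees. Section~\ref{sec:implement} implements the walk recursively and ends with the proof of the theorem.

Until that final proof, $G=(V,E)$ is a finite connected graph on $n\ge2$ vertices with Laplacian $L$. We assume that $G$ is \emph{normalized}, meaning that all its weighted degrees are at most $1/2$. We also fix an integer $K\ge3$, a non-empty set $U\subseteq V$ and a root $o\in U$, and we put $\kappa:=1/K$.

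\subsection{Lifting from the excursion graph}\label{sec:lift}

Consider the random walk that, when at $v$, makes one of the following \emph{moves}:
\begin{itemize}
  \item it \emph{crosses} $e$ with probability $w_e$, for each edge $e$ incident to $v$;
  \item it \emph{stops} with probability $\kappa$, if $v\in U$;
  \item it \emph{holds} at $v$ with the remaining probability.
\end{itemize}
Its transition matrix is $Q:=I-L-\kappa I_U$, where $I_U$ is the diagonal indicator matrix of $U$. The matrix $Q$ is symmetric with non-negative entries, so its norm is its largest eigenvalue:
\begin{align}\label{eq:norm}
  \|Q\|=1-\lambda_{\min}(L+\kappa I_U)<1 .
\end{align}
In particular, the walk stops almost surely. We call it the \emph{stopped walk}.

An \emph{excursion} is a finite trajectory of crossings and holds whose two ends are distinct vertices of $U$. It may visit $U$ in between. We identify an excursion with its reversal.

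\begin{definition}
  The \emph{excursion graph} $G^*$ has vertex set $U$ and one edge for each excursion $a$, which joins the ends of $a$. Its weight $w^*_a$ is the probability that the stopped walk, started at one end of $a$, follows $a$ and then stops.
\end{definition}

The weight $w_a^*$ does not depend on the choice of the starting end. We write $L^*$ and $R^*$ for the Laplacian and the effective resistances of $G^*$.

\begin{lemma}\label{lem:star}
  Suppose that $|U|\ge2$. All weighted degrees of $G^*$ are at most $1$, and
  \[
    \gap(G^*)\ge\tfrac12\min\{1,K\gap(G)\},\qquad R^*(u,v)=2+\kappa R_G(u,v)\quad\text{for distinct }u,v\in U.
  \]
\end{lemma}

\begin{proof}
  The walk from $v$ stops at $u\in U$ with probability $\kappa\sum_{k\ge0}(Q^k)_{vu}=\kappa\,((L+\kappa I_U)^{-1})_{vu}$. By block inversion, these probabilities for $u,v\in U$ form the matrix
  \begin{align}\label{eq:A}
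    A:=\kappa(S+\kappa I)^{-1},
  \end{align}
  where $S$ is the Schur complement of $L$ onto $U$. The matrix $A$ is symmetric and stochastic. For $u\ne v$, the entry $A_{uv}$ is the total weight of the edges of $G^*$ between $u$ and $v$. Hence the weighted degrees are at most $1$, and $L^*=I-A=S(S+\kappa I)^{-1}$. It follows that $\gap(G^*)\ge\gap(G)/(\gap(G)+\kappa)$, which gives the stated bound. On the orthogonal complement of $\one$ we have $(L^*)^+=I+\kappa S^+$, which gives the formula for $R^*$.
\end{proof}

Algorithm~\ref{alg:lift} turns a spanning tree of $G^*$ into a spanning tree of $G$. We allow $U=\{o\}$, in which case its input is the empty tree. A total order on $V$ is fixed throughout.

\begin{algorithm}[H]
  \caption{$\textsc{Lift}(T^*)$}\label{alg:lift}
  root $T^*$ at $o$, and for $u\in U\setminus\{o\}$ let $a_u$ be the excursion from $u$ to its parent, followed by a stop\;
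  for every $v\in V$, draw an independent stopped walk $b_v$ from $v$\;
  list the walks $b_v$ in the order of $V$, and then the walks $a_u$ in increasing order of the key $(\text{number of vertices in the subtree of }u,\ u)$\;
  for every $v\ne o$, let $e_v$ be the last edge by which $v$ is left in this list\;
  \Return $\{e_v\mid v\ne o\}$\;
\end{algorithm}

\begin{lemma}\label{lem:lift}
  Algorithm~\ref{alg:lift} always returns a spanning tree of $G$. If $T^*\sim\mu_{G^*}$, then the output has distribution exactly $\mu_G$.
\end{lemma}

To prove this, we record the moves separately at each vertex. A \emph{table} $x=(x_v)_{v\in V}$ assigns to each vertex $v$ a finite word $x_v$ whose letters are moves at $v$. The weight of a table is the product of the probabilities of all its letters. A letter \emph{enters} $v$ if it is a crossing into $v$ or a hold at $v$. Let $\inn_x(v)$ be the number of letters of $x$ that enter $v$. For $\sigma\in\mathbb{Z}_{\ge0}^V$, we say that $x$ is \emph{$\sigma$-balanced} if
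\begin{align}\label{eq:balance}
  |x_v|=\sigma_v+\inn_x(v)\qquad\text{for all }v\in V.
\end{align}

Suppose that $x$ is $(\sigma+\one_v)$-balanced with $\sigma\ge0$. To \emph{extract a walk from $v$}, place a token at $v$, and repeatedly delete and perform the first letter of the word at the token's position. Whenever the token is at $v'$, the remaining table is $(\sigma+\one_{v'})$-balanced, so the word at $v'$ is non-empty. Since the table is finite, the token eventually stops, and it leaves a $\sigma$-balanced table behind.

\begin{lemma}\label{lem:balanced}
  The total weight $B\in(0,\infty]$ of the $\sigma$-balanced tables is the same for all $\sigma\in\mathbb{Z}_{\ge0}^V$.
\end{lemma}

\begin{proof}
  Extraction maps a $(\sigma+\one_v)$-balanced table to a pair consisting of a stopped walk from $v$ and a $\sigma$-balanced table. This map is a weight-preserving bijection, whose inverse prepends the moves of the walk to the words. The probabilities of the stopped walks from $v$ sum to $1$. So the total weight is the same for $\sigma+\one_v$ as for $\sigma$. It is positive because the empty table is $0$-balanced.
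\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
  Call a pair $(T^*,(b_v)_{v\in V})$ a \emph{system}. Its table records, for each $v$, the moves made at $v$ in the order in which they occur in the list of Algorithm~\ref{alg:lift}. This table is $s$-balanced, where $s:=\one+\one_{U\setminus\{o\}}$. When $T^*\sim\mu_{G^*}$, the probability of a system is the weight of its table divided by the total weight $Z^*$ of the spanning trees of $G^*$.

  Let $T$ be a spanning tree of $G$, rooted at $o$. We say that a table \emph{ends in $T$} if the last letter of $x_o$ is a stop and, for each $v\ne o$, the last letter of $x_v$ crosses the edge of $T$ from $v$ to its parent.

  \medskip\noindent\emph{Step 1: the table of a system ends in a spanning tree.}
  Every word is non-empty because of the walks $b_v$. Let $v\ne o$. The last move at $v$ is not a hold, since a hold is followed by another move at $v$. Nor is it a stop. A stop at $v$ ends either a walk $b_{v'}$ or the walk $a_u$ of a child $u$ of $v$, and all these walks are listed before $a_v$. So the last move at $v$ crosses $e_v$, and the other end of $e_v$ makes a later move. The times of the last moves therefore increase as we follow the edges $e_v$. Hence these edges contain no cycle and form a spanning tree directed towards $o$. The final move of the whole list is a stop, so it is made at $o$. Thus the table ends in the tree that the algorithm returns.

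  \medskip\noindent\emph{Step 2: every $s$-balanced table that ends in a spanning tree $T$ is the table of exactly one system.}
  We decode the table as follows. First extract a walk $b_v$ from each $v\in V$, in order. Call $u\in U\setminus\{o\}$ \emph{ready} if it has not yet been processed and no stop remains in its word. The \emph{size} of a ready vertex $u$ is $1$ plus the sum of the sizes of the processed vertices $u'$ whose walks $a_{u'}$ stopped at $u$. While there is a ready vertex, take the one with the smallest key $(\text{size},u)$, and process it by extracting a walk $a_u$ from it. If $X$ is the set of unprocessed vertices of $U\setminus\{o\}$, then the remaining table is $\one_X$-balanced, so these extractions are well defined.

  We claim that no letter remains when the decoding halts. Summing \eqref{eq:balance} over $V$ shows that exactly $|X|$ stops remain. No vertex of $X$ is ready, so each has a stop in its word. Hence no stop remains at $o$. The word at $o$ originally ended with a stop, so it is now empty. If the word at some $v\ne o$ is non-empty, then its last letter remains and enters the parent of $v$ in $T$. By \eqref{eq:balance}, the word at the parent is then non-empty as well. Following $T$ to the root gives a contradiction. So the remaining table is empty, and $X=\varnothing$.

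  The walk $a_u$ ends at a vertex whose word still contained a stop when $u$ was ready. This vertex is not $u$, and it is either $o$ or a vertex processed after $u$. Therefore the walks $a_u$ are excursions and form a spanning tree $T^*$ of $G^*$, and the sizes are its subtree sizes. Processing $u$ can make only its parent ready, and the parent has a larger size. So the vertices are processed in increasing order of their keys. This shows that the decoded system has the given table.

  For uniqueness, apply the decoding to the table of any system. It first recovers the walks $b_v$. Suppose that it has also recovered an initial segment of the list of the walks $a_u$. The ready vertices are then the unprocessed vertices all of whose children have been processed, and their sizes are their subtree sizes. The next vertex in the list is one of them, and it has the smallest key among all unprocessed vertices. So it is processed next, and its walk is recovered. By induction, the decoding returns the system we started from.

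  \medskip\noindent\emph{Step 3: counting.}
  Let $c_T(v)$ be the number of children of $v$ in $T$. Deleting the last letter of every word is a bijection from the $s$-balanced tables that end in $T$ to all $(s-\one+c_T)$-balanced tables. The deleted letters have weight $\kappa\,w(T)$, and $s-\one+c_T\ge0$. By Steps 1 and 2 and Lemma~\ref{lem:balanced}, the output is $T$ with probability $\kappa\,w(T)B/Z^*$. In particular $B$ is finite, and this probability is proportional to $w(T)$.
\end{proof}

\subsection{Up-down walk for the excursion graph}\label{sec:mix}

We use the excursion graph in two modes.
\begin{itemize}
  \item In the \emph{powering mode}, $U=V$. The \emph{seeds} are the vertices and the edges of $G$. For an excursion $a$, put $r(a):=2+\kappa\sum_e1/w_e$, where the sum is over the crossings of $a$, with multiplicity.
  \item In the \emph{shrinking mode}, we assume that $\gap(G)\ge\kappa$, and $U$ is any set of $\lceil n/K\rceil$ vertices. The seeds are the vertices of $U$, and $r(a):=2$.
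\end{itemize}
In this subsection we assume that $|U|\ge2$. Let $z$ be the number of seeds.

A \emph{proposal} is generated from a uniformly random seed. For a vertex seed, run the stopped walk from that vertex. For an edge seed $e$, run independent stopped walks from the two ends of $e$ and join them through $e$. If the resulting trajectory has distinct ends, the proposal is that excursion. Otherwise the proposal is a dummy symbol $\bot$. Let $\pi$ be the distribution of a proposal.

\begin{lemma}\label{lem:proposal}
  In both modes, every excursion $a$ satisfies $\pi(a)=w^*_a\,r(a)/z$ and $R^*(a)\le 2r(a)$.
\end{lemma}

\begin{proof}
  Each of the two ends of $a$, used as a seed, produces $a$ with probability $w_a^*$. In the powering mode, $a$ can also be produced from any one of its crossings. If the crossed edge is $e$, then the two walks must follow the two remaining parts of $a$ and stop, which has probability $\kappa w^*_a/w_e$. Summing these contributions gives the formula for $\pi$.

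  For the second claim, use Lemma~\ref{lem:star} and Fact~\ref{fact:res}. In the powering mode we get $R^*(a)\le r(a)$. In the shrinking mode we get $R^*(a)\le2+2\kappa/\gap(G)\le4$.
\end{proof}

Fix a positive integer $\rho$, and give each excursion the new weight
\[
  \widehat w_a:=\frac{1}{\rho\,r(a)}=\frac{w^*_a}{\rho z\,\pi(a)} .
\]
A \emph{batch} is the graph $P$ on $U$ formed by $\rho z$ independent proposals, with weights $\widehat w$. Dummy symbols are ignored, and repeated excursions become parallel edges. Note that $\E L_P=L^*$.

Let $\Delta\ge2$ be an upper bound on the degrees of $G$. We call a batch \emph{good} if $L_P\succeq L^*/2$, its weighted degrees are at most $2$, and its degrees are at most $4\rho\Delta$.

\begin{lemma}\label{lem:batch}
  A batch is good with probability at least $1-3ne^{-\rho/16}$.
\end{lemma}

\begin{proof}
  Conjugate by $(L^*)^{-1/2}$ on the orthogonal complement of $\one$. A proposal $a$ then contributes a positive semidefinite matrix of norm $\widehat w_aR^*(a)\le2/\rho$. By Proposition~\ref{prop:chernoff}, the first condition fails with probability at most $ne^{-\rho/16}$.

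  The weighted degree of $u$ in $P$ has mean at most $1$, and it is a sum of independent terms in $[0,1/(2\rho)]$. It exceeds $2$ with probability at most $e^{-2\rho/3}$.

  Vertex seeds contribute at most $2\rho$ to the expected degree of $u$. In the powering mode, edge seeds contribute at most $\rho\sum_v\deg(v)A_{vu}\le\rho\Delta$, because the matrix $A$ in \eqref{eq:A} is symmetric and stochastic. So the expected degree is at most $2\rho\Delta$, and the degree exceeds $4\rho\Delta$ with probability at most $e^{-2\rho\Delta/3}$. A union bound finishes the proof.
\end{proof}

The up-down walk updates a spanning tree $T^*$ of $G^*$ as in Algorithm~\ref{alg:step}. We write $\uplus$ for the union of edge sets in which repeated edges are kept as parallel copies.

\begin{algorithm}[H]
  \caption{one step of the up-down walk on $G^*$}\label{alg:step}
  draw a batch $P$, and let $H:=P\uplus T^*$, with weights $\widehat w$\;
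  sample a tree from $\mu_H$, and replace $T^*$ by the corresponding set of excursions\;
\end{algorithm}

\begin{lemma}\label{lem:mix}
  The distribution $\mu_{G^*}$ is stationary for the up-down walk. Suppose that $\rho\ge100$ and $3ne^{-\rho/16}\le1/\rho$. Then, after $k$ steps from any spanning tree, the walk is within TV distance $n\rho^{-k/2}$ of $\mu_{G^*}$.
\end{lemma}

\begin{proof}
  Let $T^*\sim\mu_{G^*}$. Arrange its edges and the $\rho z$ proposals in a uniformly random order $a_1,a_2,\dots$, and let $J$ be the set of positions occupied by $T^*$. Provided that $J$ indexes a spanning tree, the probability of the pair $((a_i)_i,J)$ is proportional to
  \[
    \prod_{i\in J}w^*_{a_i}\prod_{i\notin J}\pi(a_i)\ \propto\ \prod_{i}\pi(a_i)\prod_{i\in J}\widehat w_{a_i}.
  \]
  So, given the sequence, $J$ has distribution $\mu_H$. Algorithm~\ref{alg:step} resamples $J$ from this conditional distribution, and therefore preserves $\mu_{G^*}$.

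  For the second claim we use the metric $d(T_1,T_2):=|T_1\setminus T_2|$ on spanning trees. Let $T_1$ and $T_2$ be two states, and use the same batch $P$ for both. Put
  \[
    H_0:=P\uplus(T_1\cup T_2),\qquad H_1:=P\uplus T_1,\qquad H_2:=P\uplus T_2 .
  \]
  Both $H_1$ and $H_2$ are connected spanning subgraphs of $H_0$. Draw $T_0'\sim\mu_{H_0}$. By Proposition~\ref{prop:fm}, we can then draw $T_i'\sim\mu_{H_i}$ with $T_0'\cap E(H_i)\subseteq T_i'$ for $i=1,2$. This gives $d(T_0',T_i')=|T_0'\setminus E(H_i)|$. The edges of $H_0$ that are missing from $H_1$ or from $H_2$ are the added copies of the edges in $T_1\triangle T_2$, and each is missing from just one of the two graphs. By the triangle inequality and Fact~\ref{fact:res},
  \[
    \E\left[d(T_1',T_2')\mid P\right]\le\sum_{a\in T_1\triangle T_2}\widehat w_aR_{H_0}(a).
  \]
  Each term is a probability, so it is at most $1$. If $P$ is good, then $L_{H_0}\succeq L^*/2$, and each term is at most $2\widehat w_aR^*(a)\le4/\rho$. By Lemma~\ref{lem:batch}, each term has expectation at most $5/\rho$. Identifying parallel copies of an excursion does not increase $d$. Hence one step multiplies the expected distance by at most $10/\rho\le\rho^{-1/2}$.

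  Finally, start one copy from $\mu_{G^*}$. The initial distance is at most $n$, and distinct trees have distance at least $1$. So after $k$ steps the copies differ with probability at most $n\rho^{-k/2}$.
\end{proof}

\subsection{A parallel implementation of the up-down walk}\label{sec:implement}

Both the batches and the lifting need many independent stopped walks. We first show that these walks are short, and then that they can be generated together.

\begin{lemma}\label{lem:short}
  In both modes, the probability that the stopped walk from a given vertex does not stop within $K^3$ moves is at most $\sqrt n\,e^{-K/3}$.
\end{lemma}

\begin{proof}
  The probability is $(Q^{K^3}\one)_v\le\sqrt n\,\|Q\|^{K^3}$. By \eqref{eq:norm}, it suffices to show that $\lambda_{\min}(L+\kappa I_U)\ge1/(3K^2)$. In the powering mode this eigenvalue equals $\kappa$.

  In the shrinking mode, write $x=c\one+y$ with $y\perp\one$, and put $\Phi:=\|y\|^2+\|x|_U\|^2$. Since $\gap(G)\ge\kappa$, we have $x^\top(L+\kappa I_U)x\ge\kappa\Phi$. On the other hand, $c^2|U|=\|x|_U-y|_U\|^2\le2\Phi$. As $n\le K|U|$, we get $\|x\|^2=c^2n+\|y\|^2\le3K\Phi$, and the claim follows.
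\end{proof}

\begin{lemma}\label{lem:walks}
  Suppose that $G$ has degrees at most $b$, and that we are given a list of starting vertices in which every vertex occurs at most $b$ times. The first $\ell$ moves of independent stopped walks from these vertices can be generated, within TV distance $n\ell e^{-b/6}$, in depth $O(\log(n\ell b))$ and work $O(n\ell^3b\log(n\ell b))$.
\end{lemma}

\begin{proof}
  Put $h:=\ell b$ and $s_i:=(\ell+i)h$ for $0\le i<\ell$. Layer $i$ consists of $s_i$ \emph{slots} at each vertex. Every slot independently draws a move at its vertex, by binary search in the prefix sums of the probabilities. For $i<\ell-1$, sort the slots of layer $i$ whose moves enter $v$, and link the $k$-th of them to the $k$-th slot at $v$ in layer $i+1$. Abort if there are more than $s_{i+1}$ such slots. Assign the requested walks to distinct slots of layer $0$. The links form disjoint paths, and list ranking recovers all the walks. There are at most $2n\ell^3b$ slots, which gives the bounds on depth and work.

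  For correctness, imagine that a layer is enlarged whenever it has too few slots. Given all moves in earlier layers, the walks that have not stopped occupy distinct slots of the current layer, and the moves of these slots are fresh and independent. So this idealized process generates exactly independent walks. It agrees with our procedure unless the latter aborts.

  Since $Q$ is symmetric, its column sums are at most $1$. So the expected number of slots of layer $i$ whose moves enter $v$ is at most $s_i$. By Proposition~\ref{prop:chernoff}, this number exceeds $s_i+h$ with probability at most $e^{-h^2/(3s_i)}\le e^{-b/6}$. Take a union bound over vertices and layers.
\end{proof}

We now choose the parameters. Let $N$ and $t$ be as in Theorem~\ref{thm:main}, and put
\[
  K:=\lceil N^{1/t}\rceil,\qquad \rho:=\lceil N^{1/t^2}\rceil,\qquad C:=12t^2+1 .
\]
The levels $j=0,1,\dots$ of the recursion have the following degree and gap parameters:
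\begin{align}\label{eq:params}
  \Delta_j:=3(4C\rho)^j,\qquad\gamma_0:=N^{-7},\qquad\gamma_{j+1}:=\frac{\min\{1,K\gamma_j\}}{16C}.
\end{align}
A graph is \emph{$j$-valid} if it is normalized, has between $2$ and $2m$ vertices, has degrees at most $\Delta_j$, and has gap at least $\gamma_j$. Here $m$ is the number of edges of the original input. Algorithm~\ref{alg:main} is intended for $j$-valid graphs.

\begin{algorithm}[H]
  \caption{$\textsc{Sample}_j(G)$}\label{alg:main}
  use the powering mode if $\gamma_j<\kappa$ and the shrinking mode otherwise, and choose $U$ and $o\in U$ accordingly\;
  $T^*\leftarrow\varnothing$\;
  \If{$|U|\ge2$}{
    \For{$i=1,\dots,C$}{
      draw a batch $P$, and let $H:=P\uplus T^*$, with weights $\widehat w/(4C)$\;
      $T^*\leftarrow\textsc{Sample}_{j+1}(H)$\;
    }
  }
  \Return $\textsc{Lift}(T^*)$\;
\end{algorithm}

The first iteration finds a starting tree, and the other $C-1$ iterations are steps of the up-down walk. The recursive call sees $H$ as an ordinary weighted graph, while the caller stores the excursion behind each of its edges.

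All stopped walks are generated by Lemma~\ref{lem:walks} with $\ell=K^3$ and $b=4\rho\Delta_j$. The whole algorithm aborts if that procedure aborts, if more than $b$ walks are requested from one vertex, or if a requested walk has not stopped after $\ell$ moves. It also aborts if $H$ is not normalized or has a vertex of degree larger than $\Delta_{j+1}$. Spectral conditions are never tested.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By increasing $N$ if necessary, we may assume that it exceeds a large absolute constant. Since $t\le\log\log N$, the parameters $K\ge\rho$ grow faster than any power of $\log N$, and $C^{16t}=t^{O(t)}\le N^{1/t}$. In particular $K\ge(16C)^2$, and the hypotheses of Lemma~\ref{lem:mix} hold for all $n\le2m$.

  \medskip\noindent\emph{Reduction to a $0$-valid graph.}
  Put $\Lambda:=4m^2/\eps$. Replace each vertex of degree $d$ by a path on $d$ vertices, and attach one of its original edges to each vertex of the path. Give the path edges weight $1/6$, and give each original edge $e$ weight $w_e/(6\Lambda w_{\max})$. The new graph $G_0$ has $2m$ vertices, has degrees at most $3$, and is normalized. Its weights are at least $1/(24N^4)$. By Fact~\ref{fact:res}, $\gap(G_0)\ge1/(96N^6)\ge\gamma_0$. So $G_0$ is $0$-valid.

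  If a spanning tree of $G_0$ misses a given path edge $f$, then the cycle closed by $f$ contains an original edge. Exchanging that edge for $f$ multiplies the weight by at least $\Lambda$, and each tree is obtained in this way from at most $m$ trees. Hence $f$ is missing with probability at most $m/\Lambda$. All path edges are therefore present with probability at least $1-2m^2/\Lambda=1-\eps/2$. Conditioned on this event, the original edges of the tree have the distribution \eqref{eq:mu} of the input graph. So we run $\textsc{Sample}_0(G_0)$ and return the original edges. It remains to show that this call has error at most $\eps/2$, and to bound its cost.

  \medskip\noindent\emph{Number of levels.}
  While $\gamma_j<\kappa$, we have $\gamma_{j+1}=K\gamma_j/(16C)\ge N^{1/(2t)}\gamma_j$. So there are at most $14t$ powering levels before $\gamma_j\ge\kappa$. From then on $\gamma_{j+1}=1/(16C)\ge\kappa$, and all remaining levels are shrinking levels. Since $K^{2t}\ge2m$, we reach $|U|=1$ within $2t$ such levels. Thus there are at most $16t$ levels and at most $C^{16t}$ calls in total.

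  \medskip\noindent\emph{Error.}
  Consider a call at level $j$ on a $j$-valid graph $G$ with $n$ vertices. If it uses the shrinking mode, then $\gap(G)\ge\gamma_j\ge\kappa$, as that mode requires.

  Suppose that all batches drawn so far in this call are good. Every edge of $T^*$ comes from an earlier batch, so $H$ is a subgraph of the union of at most $C$ good batches, with weights divided by $4C$. Hence $H$ is normalized and has degrees at most $4C\rho\Delta_j=\Delta_{j+1}$. Since $H$ contains the current batch, Lemma~\ref{lem:star} gives
  \[
    \gap(H)\ge\frac{\gap(G^*)}{8C}\ge\frac{\min\{1,K\gamma_j\}}{16C}=\gamma_{j+1}.
  \]
  So $H$ is $(j+1)$-valid.

  Compare the call with an ideal call, which uses exact, untruncated walks and exact samples from $\mu_H$, and which fails only if its first batch is disconnected. Given that the first batch is connected, Lemma~\ref{lem:mix} shows that the final tree $T^*$ of the ideal call is within TV distance
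  \[
    n\rho^{-(C-1)/2}\le N^2\cdot N^{-6}=N^{-4}
  \]
  of $\mu_{G^*}$. By Lemma~\ref{lem:lift}, its output is then within $N^{-4}$ of $\mu_G$. When $|U|=1$, the ideal call is exact.

  Couple the real and ideal calls step by step. They agree, and neither fails, unless one of the following events occurs:
  \begin{itemize}
    \item a batch is not good;
    \item more than $b$ walks are requested from a vertex;
    \item the generation of the walks fails, or a walk is too long;
    \item a recursive call on a $(j+1)$-valid graph disagrees with an exact sample.
  \end{itemize}
  In one batch, the expected number of walks requested from a vertex is at most $\rho(1+\Delta_j)\le b/2$, and each proposal requests at most one of them. The lifting requests one walk from each vertex. So Proposition~\ref{prop:chernoff} and Lemmas~\ref{lem:batch}, \ref{lem:short} and \ref{lem:walks} bound the total probability of the first three events by $N^{O(1)}e^{-\rho/16}\le N^{-4}$.

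  The number of vertices at each level is fixed in advance. Let $\eps_j$ be the largest error of $\textsc{Sample}_j$ on a $j$-valid graph with that number of vertices. We have shown that $\eps_j\le2N^{-4}+C\eps_{j+1}$, where the last term is absent at the final level. Therefore
  \[
    \eps_0\le2N^{-4}C^{16t}\le\frac1{2N}\le\frac\eps2 .
  \]

  \medskip\noindent\emph{Depth and work.}
  For $j\le16t$, \eqref{eq:params} gives $\Delta_j\le3(4C\rho)^{16t}=N^{O(1/t)}$. Because of the abort rules, in every execution each graph has at most $2m$ vertices and degrees $N^{O(1/t)}$, and each stored excursion has $O(K^3)$ moves.

  Generating the walks for a batch, computing the values $r(a)$, and building $H$ take depth $O(\log N)$ and work $mN^{O(1/t)}$, by Lemma~\ref{lem:walks}, prefix sums and sorting. The same bounds hold for the lifting. There we generate the walks $b_v$, root $T^*$ and compute its subtree sizes, and then sort all crossings by their starting vertex and their position in the list. The construction of $G_0$ also fits within these bounds.

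  There are at most $C^{16t}$ calls, and each draws at most $C$ batches and performs one lifting. Running them one after another gives depth $t^{O(t)}\log N$ and work $mN^{O(1/t)}$.
\end{proof}

\section{Connected spanning subgraphs with high failure probabilities}\label{sec:nr}

We derive Corollary~\ref{cor:nr} by rejection sampling. Put $w_e:=1-p_e$, and fix a total order on $E$. One \emph{trial} consists of the following steps.
\begin{enumerate}
  \item Sample $T\sim\mu_G$.
  \item Form $H$ by adding each edge $e\notin T$ to $T$ independently with probability $1-p_e$.
  \item Accept $H$ if $T$ is the minimum spanning tree of $(V,H)$ with respect to the fixed order.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:nr}]
  The probability of a pair $(T,H)$ with $T\subseteq H$ is proportional to
  \[
    \prod_{e\in T}(1-p_e)\prod_{e\in H\setminus T}(1-p_e)\prod_{e\notin H}p_e=\wt(H).
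  \]
  For each connected $H$, exactly one such pair is accepted. So an accepted $H$ has distribution $\mu^{\mathrm{NR}}_{G,p}$. A trial is accepted whenever no edge is added, which has probability at least $\prod_ep_e\ge m^{-\delta}$.

  Run $k:=\lceil m^\delta\ln(2m^c)\rceil$ independent trials in parallel, and return the first accepted subgraph. With exact trees, all trials are rejected with probability at most $m^{-c}/2$. The weights $w_e$ have ratio at most $m^c$. So by Corollary~\ref{cor:main}, each tree can be sampled with error $m^{-c}/(2k)$ in depth $O(\log m)$ and work $O(m^{1+\delta})$. A minimum spanning tree can be found in depth $O(\log m)$ and work $O(m\log m)$ \cite{CHL01}. The total error is at most $m^{-c}$, the depth is $O(\log m)$, and the work is $O(km^{1+\delta})=O(m^{1+3\delta})$.
\end{proof}

\end{document}
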